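# The Price of Cubes in Adaptive Stratified Sampling for Monte-Carlo Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte-Carlo integration on $[0,1]^d$, $d\ge2$, with at most $n$ cubic strata of arbitrary sizes and one sample in each. Carpentier and Munos found the optimal leading term $\Sigma n^{-1-2/d}$ of the variance, and regarded any excess as the cost of not knowing the integrand. We ask how much of this excess remains when the integrand is known. For a generic smooth function, the best of all partitions into cubes has an excess of exact order $n^{-1-3/d}$. We identify its coefficient up to factors depending only on $d$. The cause is a rigidity of cube tilings, whose side lengths cannot closely follow a profile that varies in two coordinate directions at once. We give an explicit adaptive algorithm attaining this order, and show that for smoother functions the cost of learning is of strictly lower order.

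## 1 Introduction

A classical way to integrate $f:[0,1]^d\to\mathbb R$ is to cut the domain into $n$ equal cubes and draw one uniform point in each [9]. For differentiable $f$ the variance is of order $n^{-1-2/d}$. Carpentier and Munos [1] let the cubes have different sizes, smaller where $f$ is steeper. They showed that the best asymptotic constant is then
$$\Sigma=\frac1{12}\Big(\int|\nabla f|^{\frac d{d+1}}\Big)^{\frac{2(d+1)}d}.$$
They call the excess over $\Sigma n^{-1-2/d}$ the *pseudo-regret*, and interpret it as what an algorithm pays for having to learn $f$. Under a second-order Taylor bound, their algorithm LMC-UCB has pseudo-regret $O(n^{-1-\frac2d-\frac1{2(d+1)}})$ with high probability, up to a logarithm.

The constant $\Sigma$ is obtained by choosing the side of the cube freely at each point. Real cubes must also fit together. It is therefore natural to ask: **what is the pseudo-regret of the oracle itself?** The answer limits every algorithm of this kind. Finding it requires control of all cube tilings, including those with no grid or tree structure.

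Later work on stratification has followed other directions: higher-order estimators on a uniform grid [2], leading constants of adaptive methods in dimension one [15], and rectangular strata learned by decision trees [3]. On the geometric side, Frankl, Meir and Pach [5] and Frankl and Pach [6] study how nearly *equal* the $n$ cubes of a tiling can be, and Frijio [7] studies the stability of lattice cube tilings. We know of no earlier lower bound on how well the sizes in a tiling can follow a varying profile.

**Contributions.** We introduce a functional $\Gamma(f)$ that measures how far the gradient of the ideal size profile is from the coordinate axes.

- We prove that every partition into at most $n$ cubes has pseudo-regret at least $(c_d\Sigma\Gamma(f)-o(1))\,n^{-1-3/d}$. The proof rests on a new inequality for tilings by unequal squares.
- We give an algorithm, Slab-MC, that matches this bound function by function, up to a factor depending on $d$. It improves the relative pseudo-regret from $n^{-1/(2(d+1))}$ to the optimal $n^{-1/d}$.
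- For $C^5$ functions with non-degenerate critical points, we show that an adaptive strategy has the same upper and lower second-order constants as the oracle. To leading order, the optimal pseudo-regret is entirely a cost of geometry.

Section 2 fixes the notation. Section 3 gives the lower bound and the tilings that match it. Section 4 describes the algorithm, and Section 5 states the main results. The proofs are in the Supplementary Material.

## 2 Setting

Let $d\ge2$. A *tiling* $\mathcal T$ is a finite partition of $[0,1]^d$, up to null sets, into axis-parallel cubes. We write $a(x)$ for the side of the cube containing $x$, and call $k(x)=1/a(x)$ the *resolution*. The number of cubes is $\#\mathcal T=\int k^d$. Integrals are over $[0,1]^d$ unless stated otherwise, and vector norms are Euclidean.

Let $\mu_Q$ be the mean of $f$ on $Q$. With independent uniform points $X_Q\in Q$, the estimate $\sum_Q|Q|f(X_Q)$ is unbiased and has variance
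$$L(\mathcal T)=\sum_{Q\in\mathcal T}|Q|\int_Q(f-\mu_Q)^2 .$$
The pseudo-regret of a tiling and that of the oracle are
$$R_n(\mathcal T)=L(\mathcal T)-\Sigma n^{-1-2/d},\qquad R_n^*=\inf_{\#\mathcal T\le n}R_n(\mathcal T).$$
The pseudo-regret of an algorithm is that of the tiling it returns. With a budget of $n$ evaluations, it is at least $R_n^*$ on every run.

Write $G=|\nabla f|$.

**Assumption 1.** *$f\in C^2([0,1]^d)$ and $\int G^{-\frac{d+2}{d+1}}<\infty$.*

This holds whenever all critical points of $f$ are non-degenerate, because $\frac{d+2}{d+1}<d$. Such functions form an open dense subset of $C^2$. Set
$$N=n^{1/d},\qquad Z=\int G^{\frac d{d+1}},\qquad \lambda=Z^{-1/d}G^{\frac1{d+1}},\qquad \kappa=k/N .$$
Then $\int\lambda^d=1$ and $G^2/12=\Sigma\lambda^{2d+2}$. The function $\lambda^d$ is the optimal allocation of [1], so the ideal resolution is $N\lambda$. Assumption 1 says that $\lambda^{-d-2}$ is integrable.

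For $\gamma\in\mathbb R^d$, let $D(\gamma)=(|\gamma|^2-\max_i\gamma_i^2)^{1/2}$ be its distance to the nearest coordinate axis. Define
$$\Gamma(f)=\int\lambda^{d-2}\,D(\nabla\lambda).$$
This is finite, since $\lambda^{d-2}|\nabla\lambda|\le C\lambda^{-2}$. It is positive if and only if the vector $\nabla^2f\,\nabla f$ has two non-zero coordinates at some point. This too is an open dense condition.

## 3 Discussion on the pseudo-regret of the oracle

### 3.1 A lower bound for all tilings

The pseudo-regret behaves like a weighted integral of $(k-N\lambda)^2$, and $N\lambda$ is locally almost affine. The first lemma shows that a resolution cannot be close to an affine function with oblique gradient.

**Lemma 1.** *Let $k$ be the resolution of any tiling of $[0,1]^2$. Let $\rho$ be affine, with $|\partial_1\rho|\ge g$ and $|\partial_2\rho|\ge g$ for some $g>0$. Every axis-parallel square $W\subset[0,1]^2$ of side $11/\sqrt g$ satisfies*
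$$\int_W(k-\rho)^2\ge\frac1{2500}.$$

There is no restriction on the number or sizes of the tiles. The proof is in Appendix A, and the idea is as follows. If $k$ grows in the vertical direction, higher rows of tiles slide horizontally relative to lower ones. If $k$ grows in the horizontal direction, columns slide vertically. A tiling by equal squares cannot slide in both directions, which is the planar case of Keller's theorem [10]. We prove a quantitative version for unequal squares.

Applying Lemma 1 to planar sections gives the lower bound in every dimension.

**Theorem 1.** *Under Assumption 1,*
$$\liminf_{n\to\infty}n^{1+3/d}R_n^*\ \ge\ 10^{-6}\,d^{3/2}\,\Sigma\,\Gamma(f).$$

The proof is in Appendix B.

### 3.2 A good tiling for an affine resolution

Suppose that the target resolution $\rho$ is affine with gradient $\gamma$. The two-layered scheme of [1] cuts the domain into $J^d$ cubes and puts a regular grid in each. The resolution is then a multiple of $J$, so rounding costs about $J^2/12$ in mean square. The variation of $\rho$ inside each cube costs $|\gamma|^2/(12J^2)$. The best total is about $|\gamma|/6$.

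To replace $|\gamma|$ by $D(\gamma)$, we use columns in the direction of the largest partial derivative and fill them with thin slabs. This creates an arithmetic difficulty. The layers have heights $1/(Jp)$ for varying integers $p$, and these heights must sum to exactly one. We resolve it by using integers $p$ that have a factor in a fixed set of large primes.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $d$, with the following property. If $\rho$ is affine on $[0,1]^d$ with gradient $\gamma$ and $\min\rho\ge C_\varepsilon(1+|\gamma|)$, then an explicit tiling satisfies*
$$|k-\rho|\le C_\varepsilon(1+|\gamma|),\qquad \int(k-\rho)^2\le\tfrac16D(\gamma)+23\varepsilon|\gamma|+C_\varepsilon .$$

The construction is in Appendix C.

## 4 The algorithm Slab-MC

### 4.1 Description

The parameters are $M\ge1$, $\varepsilon\in(0,1)$ and $\delta\in(0,\infty]$. Put $\ell=N^{-1/2}$ and $m=\lceil\sqrt N/M\rceil$. Cut the domain into $m^d$ equal cubic strata $\Omega_j$ with centres $c_j$.

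The algorithm first evaluates $f$ on the grid of mesh $1/(2m)$. This leaves a budget $n'=n-(2m+1)^d$. Central differences give estimates $\hat g_j$ of $\nabla f(c_j)$ and $\hat H_j$ of $\nabla^2f(c_j)$. Put $\hat Z=m^{-d}\sum_j|\hat g_j|^{d/(d+1)}$.

For a scale $s>0$, the tiling $\mathcal T_s$ is defined stratum by stratum.

- If $|\hat g_j|<\delta$, the stratum is *plain*. It receives a regular grid with $\lceil sN(|\hat g_j|+\ell)^{1/(d+1)}/m\rceil$ cubes per side.
- Otherwise it is *layered*. It receives the tiling of Lemma 2, rescaled to $\Omega_j$, for the target resolution $sNv_j$, where
$$v_j(x)=|\hat g_j|^{\frac1{d+1}}\Big(1+\frac{\langle\hat H_j\hat g_j,\,x-c_j\rangle}{(d+1)|\hat g_j|^2}\Big).$$

> **Slab-MC**
>
> 1. Evaluate $f$ on the grid, and compute $\hat g_j$, $\hat H_j$ and $\hat Z$.
> 2. Start from $[s_-,s_+]=[\frac12\hat Z^{-1/d},2\hat Z^{-1/d}]$. Bisect, keeping $\#\mathcal T_{s_-}\le n'<\#\mathcal T_{s_+}$, until $s_+-s_-\le\ell^2$.
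> 3. Change $\mathcal T_{s_-}$ into $\mathcal T_{s_+}$ one stratum at a time. Stop just before the number of cubes first exceeds $n'$.
> 4. Draw one uniform point $X_Q$ in each cube and return $\sum_Q|Q|f(X_Q)$.

For the finitely many $n$ at which a step may be impossible, any tiling within the budget can be used.

### 4.2 Number and size of the sub-strata

Let $\bar\lambda=Z^{-1/d}(G+\ell)^{1/(d+1)}$.

**Lemma 3.** *Under Assumption 1, fix the parameters. For large $n$ the algorithm is well defined, and its tiling $\mathcal T$ satisfies:*

*(a) $0\le n'-\#\mathcal T=o(n/N)$;*

*(b) $c\bar\lambda\le\kappa\le C\bar\lambda$ and $|\kappa-\lambda|\le C\ell\bar\lambda^{-d}$, with $c,C>0$ independent of $n$;*

*(c) $\limsup_n N\int\lambda^{d-2}(\kappa-\lambda)^2\le\frac16\Gamma(f)+E$, where*
$$E=23\varepsilon\int\lambda^{d-2}|\nabla\lambda|+\frac{C_\varepsilon}{M^2}+C_M\int_{\{G<2\delta\}}\lambda^{-d-2}$$
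*and $C_M$ depends only on $M$, $f$ and $d$.*

The proof is in Appendix D.

### 4.3 Remarks

**The true error.** The tiling is a deterministic function of $f$. The estimate is therefore unbiased, and $L(\mathcal T)$ is its mean squared error.

**The budget.** Leaving a fraction $1/N$ of the budget unused costs as much as the effect under study. Steps 2 and 3 prevent this loss.

## 5 Main results

### 5.1 The exact order of the pseudo-regret

**Theorem 2.** *Under Assumption 1, for every choice of the parameters,*
$$\limsup_{n\to\infty}n^{1+3/d}R_n(\text{Slab-MC})\le\Sigma\Big[(d+1)(d+2)\Big(\frac{\Gamma(f)}6+E\Big)+\frac8{M^2}\Big].$$

The proof is in Appendix E. Letting $\delta\to0$, then $M\to\infty$, then $\varepsilon\to0$, and using Theorem 1, we obtain the answer to our question.

**Corollary 1.** *Under Assumption 1,*
$$10^{-6}d^{3/2}\,\Sigma\,\Gamma(f)\ \le\ \liminf_n n^{1+3/d}R_n^*\ \le\ \limsup_n n^{1+3/d}R_n^*\ \le\ \frac{(d+1)(d+2)}6\,\Sigma\,\Gamma(f).$$
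*In particular, $R_n^*$ is of exact order $n^{-1-3/d}$ if $\nabla^2f\,\nabla f$ has two non-zero coordinates at some point. Otherwise $R_n^*=o(n^{-1-3/d})$.*

### 5.2 Under a stronger assumption

Corollary 1 does not give the exact second-order constant. With more smoothness, an adaptive strategy matches the oracle whatever that constant is.

**Assumption 2.** *$f\in C^5([0,1]^d)$ and all its critical points are non-degenerate.*

**Theorem 3.** *There is an algorithm $\mathcal A$, using at most $n$ evaluations and no prior information on $f$, such that under Assumption 2*
$$R_n(\mathcal A)=R^*_{\tilde n}+O\big(n^{-1-\frac3d-\frac1{10d}}\big),\qquad \tilde n=n-\big(4\lceil N^{2/5}\rceil+1\big)^d.$$
*The sequences $n^{1+3/d}R_n(\mathcal A)$ and $n^{1+3/d}R_n^*$ have the same $\liminf$ and the same $\limsup$.*

The proof is in Appendix F. This algorithm optimizes over all tilings, so the theorem concerns the number of evaluations and not computing time.

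### 5.3 Discussion

**Tuning.** Any fixed parameters give the rate $n^{-1-3/d}$. The simplest choice, $M=1$ and $\delta=\infty$, is a two-layered scheme with about $\sqrt n$ strata, and it needs no bound on $\nabla f$. Slabs are used only to obtain the coefficient $\Gamma(f)$. Approaching that coefficient requires parameters that depend on $f$, but not on $n$.

**Exceptional functions.** We have $\Gamma(f)=0$ exactly when $\partial_i(G^2)\,\partial_j(G^2)\equiv0$ for all $i\ne j$. For real-analytic $f$, this means that $|\nabla f|$ depends on at most one coordinate. Thus $e^{x_1}$ is exceptional and $e^{x_1+x_2}$ is not.

**Scope.** Our statements are asymptotic, for a fixed function. The bound of [1] is non-asymptotic and has no condition on critical points. As in [1], we consider one uniform sample per cube. Antithetic and higher-order estimators can exploit additional smoothness to converge faster [2].

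## Conclusion

The benchmark $\Sigma n^{-1-2/d}$ ignores the requirement that cubes fit together. For a generic smooth integrand this requirement has a relative cost of order $n^{-1/d}$, which exceeds the cost of learning the integrand. The table summarizes the situation when $\Gamma(f)>0$.

| Strategy | Knows $f$ | $n^{1+2/d}\times$ pseudo-regret |
|---|---|---|
| LMC-UCB [1] | no | $O(n^{-1/(2(d+1))})$, up to a logarithm |
| Slab-MC | no | $\Theta(n^{-1/d})$ |
| Best cube tiling | yes | $\Theta_d(\Sigma\,\Gamma(f)\,n^{-1/d})$ |

The two constants in Corollary 1 differ by a large numerical factor times $\sqrt d$. We have not proved that $n^{1+3/d}R_n^*$ converges when $\Gamma(f)>0$, and we have not determined the order of $R_n^*$ when $\Gamma(f)=0$.

---

# Supplementary Material

## A Proof of Lemma 1

We integrate complex exponentials over the tiles, an idea that goes back to de Bruijn [13]; see also [14]. Here the frequency changes from tile to tile.

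**Step 0: Phases.** Inside a tile $[\alpha,\alpha+a]\times[\beta,\beta+a]$, put $\theta_1=(x-\alpha)/a$ and $\theta_2=(y-\beta)/a$. Call a horizontal or vertical line *generic* if it contains no side of a tile. Along a generic horizontal line, $\theta_1$ is continuous modulo 1 and has derivative $k$. The same holds for $\theta_2$ along a generic vertical line.

For a rectangle $R=[x_0,x_1]\times[y_0,y_1]$ with sides on generic lines, define the two *slips*
$$A=2\big|\sin\pi(\theta_1(x_0,y_1)-\theta_1(x_0,y_0))\big|,\qquad B=2\big|\sin\pi(\theta_2(x_1,y_0)-\theta_2(x_0,y_0))\big|.$$

**Step 1: Two slips force the resolution to vary.** We claim that for every $\Lambda\in\mathbb R$,
$$AB\le4\pi\int_{\partial R}|k-\Lambda|+4\pi^2\iint_R(k-\Lambda)^2.\tag{1}$$

Set
$$U=e^{2\pi i(\theta_1-\Lambda x)},\qquad V=e^{2\pi i(\theta_2-\Lambda y)},\qquad u=e^{-2\pi i\Lambda x}.$$
Inside a tile, $U$ depends only on $x$ and $V$ only on $y$. Their derivatives there are $U'=2\pi i(k-\Lambda)U$ and $V'=2\pi i(k-\Lambda)V$.

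The function $U-u$ vanishes on both vertical sides of every tile. So along a generic horizontal line, $(U-u)V'$ and $(U-u)V$ are continuous and piecewise smooth, with derivatives $(U'-u')V'$ and $(U'-u')V$. Along a generic vertical line, $V$ is continuous with derivative $V'$.

Write $F_{ij}=F(x_i,y_j)$ and $\square F=F_{11}-F_{01}-F_{10}+F_{00}$. Integrating the derivatives of $(U-u)V'$, of $V$, and of $(U-u)V$ in turn gives
$$
\begin{aligned}
\iint_RU'V'&=\iint_Ru'V'+\Big[\int(U-u)V'\,dy\Big]_{x_0}^{x_1}\\
&=\Big[\int u'V\,dx\Big]_{y_0}^{y_1}+\Big[\int UV'\,dy\Big]_{x_0}^{x_1}-\square(uV)\\
&=\Big[\int U'V\,dx\Big]_{y_0}^{y_1}+\Big[\int UV'\,dy\Big]_{x_0}^{x_1}-\square(UV).
\end{aligned}
$$
Hence
$$|\square(UV)|\le2\pi\int_{\partial R}|k-\Lambda|+4\pi^2\iint_R(k-\Lambda)^2.$$

Since $|U|=|V|=1$, the difference between $\square(UV)$ and $(U_{01}-U_{00})(V_{10}-V_{00})$ has modulus at most
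$$|U_{11}-U_{01}|+|U_{10}-U_{00}|+|V_{11}-V_{10}|+|V_{01}-V_{00}|\le2\pi\int_{\partial R}|k-\Lambda|.$$
Finally $|U_{01}-U_{00}|=A$ and $|V_{10}-V_{00}|=B$. This proves (1).

**Step 2: A good fit forces two slips.** Put $e=k-\rho$ and suppose that $\int_We^2<1/2500$. Translate coordinates so that $W=[0,11/\sqrt g]^2$. Set
$$\tau=\frac{\sqrt g}{10},\qquad W'=[0,1/\tau]^2,\qquad h_i=\frac\tau{|\partial_i\rho|}\le\frac\tau g .$$
On every translate of $W'$ contained in $W$, the root mean square of $e$ is at most $\tau/50$.

For $(x,y)\in W'$, take $R=[x,x+h_1]\times[y,y+h_2]\subset W$. Write $\langle\cdot\rangle$ for the mean over $(x,y)\in W'$. For almost every $y$, Step 0 gives, modulo 1,
$$\theta_1(x,y+h_2)-\theta_1(x,y)=\alpha(y)\pm\tau x+\int_{1/(2\tau)}^x\big(e(z,y+h_2)-e(z,y)\big)\,dz$$
for some constant $\alpha(y)$. The absolute value of the last term has mean at most $\frac1{2\tau}\cdot\frac{2\tau}{50}=\frac1{50}$.

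The function $2|\sin\pi z|$ is $2\pi$-Lipschitz and has mean $4/\pi$ over a period. Therefore $\langle A\rangle\ge4/\pi-2\pi/50$, and the same bound holds for $\langle B\rangle$. Since $(2-A)(2-B)\ge0$,
$$\langle AB\rangle\ge2\langle A\rangle+2\langle B\rangle-4\ge\frac{16}\pi-\frac{8\pi}{50}-4>0.58 .$$

**Step 3: Contradiction.** In (1), take for $\Lambda$ the value of $\rho$ at the centre of $R$. Then $|k-\Lambda|\le\tau+|e|$ on $R$. Averaging (1) and using $\tau^2/g=1/100$,
$$
\begin{aligned}
\langle AB\rangle&\le8\pi(h_1+h_2)(1.02\,\tau)+4\pi^2h_1h_2(1.02\,\tau)^2\\
&\le16\pi(0.0102)+4\pi^2(0.0102)^2<0.52 .
\end{aligned}
$$
This contradicts Step 2. ∎

## B Proof of Theorem 1

Constants in this appendix depend on $f$ and $d$, but not on the tiling or on $n$.

**Step 0: Variance on a cube.** There is a bounded non-decreasing function $\omega$ with $\omega(0+)=0$ such that every cube $Q$ of side $b$ satisfies
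$$\Big|\frac{12}{b^2}\int_Q(f-\mu_Q)^2-\int_QG^2\Big|\le C\int_Q\big(b\,\omega(b)\,G+b^2\big).\tag{2}$$

To see this, expand $f$ to second order at the centre of $Q$, and let $v$ be the gradient there. By uniform continuity of $\nabla^2f$, the remainder is $O(b^2\omega(b))$ and its gradient is $O(b\,\omega(b))$.

The linear part is odd and the quadratic part is even, so they are uncorrelated. The variance of $f$ on $Q$ is therefore $b^2|v|^2/12+O(b^3\omega(b)|v|+b^4)$. The gradient of the quadratic part has mean zero, so the mean of $G^2$ on $Q$ is $|v|^2+O(b\,\omega(b)|v|+b^2)$. Since $|v|\le G+Cb$ on $Q$, (2) follows.

**Step 1: Reduction to a quadratic error.** As is usual in high-resolution quantization [8], we handle the budget with a Lagrange multiplier. Let
$$\psi(t)=t^{-d-2}+\frac{d+2}d\,t^d-\frac{2d+2}d .$$
We have $\psi(1)=\psi'(1)=0$ and
$$\psi''(t)=(d+2)\big[(d+3)t^{-d-4}+(d-1)t^{d-2}\big]\ge(d+2)(d-1)\ge d^2.$$
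Thus $\psi(t)\ge\frac{d^2}2(t-1)^2$ for all $t>0$.

Let $\#\mathcal T\le n$. Some tiles may be too large for (2) to be useful. Fix a small $\eta>0$, and split each tile dyadically until each piece $Q'$ has side at most $\eta\min_{Q'}G$. Almost every $x$ lies in a final piece, whose side we call $b(x)$.

If $b(x)<a(x)$, the parent of that piece failed the test, so $2b>\eta(G(x)-Cb)$. Hence there is $\eta'>0$ such that $b<a$ implies $b\ge\eta'G$. In particular,
$$b\ge\min(a,\eta'G),\qquad\text{and } b=a\text{ wherever }a\le\eta'G .$$

Splitting a cube can only decrease its sum of squared deviations. Applying (2) to the pieces,
$$L(\mathcal T)\ge\frac1{12}\int a^db^2G^2(1-\xi),\qquad \xi=C\,\frac bG\Big(\omega(b)+\frac bG\Big).$$
We choose $\eta$ so that $\xi\le1/2$. Put $t=\kappa/\lambda=1/(Na\lambda)$. Since $\int\kappa^d\le1=\int\lambda^d$,
$$\frac{N^{d+2}}\Sigma R_n(\mathcal T)\ge\int\lambda^dF,\qquad F=t^{-d}(Nb\lambda)^2(1-\xi)+\frac{d+2}d\,t^d-\frac{2d+2}d .$$

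Let $X_n=\{\eta'GN\lambda\ge2\}$. There are three cases.

- *Outside $X_n$.* Here $F\ge-3$ and $N\lambda^d\le C\lambda^{-2}$. The complements of the $X_n$ decrease to a null set, so $N\int_{X_n^c}\lambda^d\to0$.

- *On $X_n$, where $t<1/2$.* Here $Nb\lambda\ge2$, so $F\ge2^{d+1}-3\ge\frac{d^2}2\ge\frac{d^2}2(t-1)^2$.

- *On $X_n$, where $t\ge1/2$.* Here $a\le2/(N\lambda)\le\eta'G$, so $b=a$ and $F\ge\psi(t)-2^{d+2}\xi$. Moreover
$$N\lambda^d\xi\le C\lambda^{-2}\Big(\omega\Big(\frac2{N\lambda}\Big)+\min\Big(\eta',\frac2{N\lambda G}\Big)\Big).$$
The right side does not depend on the tiling, and its integral tends to zero by dominated convergence.

Therefore, uniformly over tilings with at most $n$ cubes,
$$\frac{N^{d+3}}\Sigma R_n(\mathcal T)\ge\frac{d^2}{2N}\int_{X_n}\lambda^{d-2}(k-N\lambda)^2-o(1).\tag{3}$$

**Step 2: Planar sections.** Fix a closed cube $\Omega\subset\{G>0\}$. It lies in $X_n$ for large $n$. Set
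$$g_\Omega=\max_{i\ne j}\ \min_\Omega\ \min(|\partial_i\lambda|,|\partial_j\lambda|).$$
Suppose that $g_\Omega>0$, and let $(i,j)$ attain the maximum. Almost every section parallel to the axes $i$ and $j$ is a tiling by squares with the same resolution $k$. This reduction is standard; see for instance [11].

In such a section of $\Omega$, place a grid of squares $W$ of side $11/\sqrt{Ng_\Omega}$. They cover a fraction $1-o(1)$ of the section. On each $W$, let $\rho$ be the affine function tangent to $N\lambda$ at the centre. Lemma 1 applies to $\rho$ with $g=Ng_\Omega$.

Since $\lambda$ is $C^1$ on $\Omega$, we have $|N\lambda-\rho|=o(\sqrt N)$ on $W$. Hence $\|N\lambda-\rho\|_{L^2(W)}=o(1)$, uniformly in $W$ and in the section. It follows that $\int_W(k-N\lambda)^2\ge1/2500-o(1)$. Summing over $W$ and integrating over the sections,
$$\frac1N\int_\Omega(k-N\lambda)^2\ge\frac{|\Omega|\,g_\Omega}{121\cdot2500}-o(1).$$
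This also holds, trivially, when $g_\Omega=0$.

**Step 3: Summation.** Insert this bound in (3) for all dyadic cubes $\Omega\subset\{G>0\}$ of one generation:
$$\liminf_n\frac{N^{d+3}}\Sigma R_n^*\ge\frac{d^2}{605000}\sum_\Omega|\Omega|\,g_\Omega\min_\Omega\lambda^{d-2}.$$
As $\Omega$ shrinks to $x$, $g_\Omega$ tends to the second largest of the numbers $|\partial_i\lambda(x)|$. That number is at least $D(\nabla\lambda(x))/\sqrt d$. Let the generation tend to infinity and apply Fatou's lemma. ∎

## C Proof of Lemma 2

We make a sum of unit fractions an integer by clearing one prime at a time. This device is familiar from work on Egyptian fractions [12, 4].

**Step 0: Admissible integers.** The sum of the reciprocals of the primes diverges. We can therefore choose a finite set $\mathcal P$ of primes, all at least $\varepsilon^{-2}$, such that $S=\sum_{r\in\mathcal P}1/r$ satisfies
$$\sum_{j\ge1}(2j-1)e^{-jS}\le\varepsilon^2.$$
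Let $\mathcal S$ be the periodic set of integers divisible by some $r\in\mathcal P$.

Take $u$ uniform over a period. Let $i$ be the integer nearest to $u$, and let $\Delta=\min\{j\ge0:i+j\in\mathcal S\}$. By the Chinese remainder theorem,
$$\mathbb P(\Delta\ge j)=\prod_{r\in\mathcal P}(1-j/r)_+\le e^{-jS},$$
so $\mathbb E\Delta^2\le\varepsilon^2$. Also $\operatorname{dist}(u,\mathcal S)\le|u-i|+\Delta$. By Minkowski's inequality, the periodic function $h(u)=(\operatorname{dist}(u,\mathcal S)+2\varepsilon)^2$ has mean at most
$$(12^{-1/2}+3\varepsilon)^2\le\tfrac1{12}+11\varepsilon .$$

**Step 1: Columns and slabs.** We may assume that $|\gamma_d|=\max_i|\gamma_i|$. Write $D=D(\gamma)$ and $J=\lfloor\sqrt{D+\varepsilon|\gamma|}\rfloor+1$, so that
$$D+\varepsilon|\gamma|\le J^2\le D+\varepsilon|\gamma|+2J.$$

Cut the unit cube into $J^{d-1}$ equal columns parallel to the last axis. Magnify a column by $J$ to obtain $[0,1]^{d-1}\times[0,J]$. Let $\varphi(z)$ be the value of $\rho/J$ on its central axis at height $z$. The slope of $\varphi$ is $\gamma_d/J^2$, of absolute value at most $1/\varepsilon$.

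When $r$ divides $p$, an *$(r,p)$-slab* is a box $[0,1]^{d-1}\times[z,z+1/r]$ cut into cubes of side $1/p$. We stack slabs from the bottom in three phases, writing $z$ for the current height.

1. While $z<J-|\mathcal P|-1$, take $p\in\mathcal S$ nearest to $\varphi(z)$, choose $r\in\mathcal P$ dividing $p$, and add an $(r,p)$-slab.
2. For each $r\in\mathcal P$, add fewer than $r$ slabs of thickness $1/r$, so that the total number of slabs of this thickness is a multiple of $r$. For $p$, use the multiple of $r$ nearest to $\varphi(z)$.
3. Complete the column with slabs of thickness 1, using the integer $p$ nearest to $\varphi(z)$.

If phase 1 is empty, so is phase 2. Otherwise phase 1 ends below $J-|\mathcal P|$, and phase 2 adds less than $|\mathcal P|$. In both cases the height after phase 2 is an integer not exceeding $J$. Phase 3 therefore fills the column exactly.

**Step 2: The error.** Let $p(z)$ be the integer used at height $z$. Everywhere $|p(z)-\varphi(z)|\le\max\mathcal P+1/\varepsilon$. Since $J\le2(1+|\gamma|)$, the hypothesis on $\min\rho$ makes every $p$ positive. In the original column,
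$$k-\rho=J\big(p(z)-\varphi(z)\big)-\sum_{i<d}\gamma_i(x_i-x_i^0),\tag{4}$$
where $x^0$ lies on the central axis. This gives the uniform bound. It also gives the integral bound when $|\gamma|<1$.

Now assume $|\gamma|\ge1$, so that $J^2\le6|\gamma|\le6\sqrt d\,|\gamma_d|$. Across a slab of phase 1, $\varphi$ varies by at most $\varepsilon$. Hence $(p(z)-\varphi(z))^2\le h(\varphi(z))$ there. Phases 2 and 3 occupy a height of at most $|\mathcal P|+1$.

The affine function $\varphi$ sweeps an interval of length $|\gamma_d|/J\ge J/(6\sqrt d)$. Averaging the periodic function $h$ over this interval,
$$\frac1J\int_0^J(p-\varphi)^2\le\frac1{12}+11\varepsilon+\frac{C_\varepsilon}J .$$

The last term of (4) has mean zero on each cross-section, and mean square $D^2/(12J^2)\le D/12$. Therefore
$$\int(k-\rho)^2\le(D+\varepsilon|\gamma|)\Big(\frac1{12}+11\varepsilon\Big)+C_\varepsilon J+\frac D{12}\le\frac D6+22.1\,\varepsilon|\gamma|+C_\varepsilon J .$$
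Finally, $C_\varepsilon J\le C_\varepsilon\sqrt{6|\gamma|}\le\varepsilon|\gamma|/2+C'_\varepsilon$. ∎

## D Proof of Lemma 3

**Step 0: Elementary bounds.** We use the inequality $|u^\alpha-v^\alpha|\le|u-v|\,u^{\alpha-1}$, valid for $u>0$, $v\ge0$ and $0<\alpha\le1$. With the definition of $\bar\lambda$, it gives
$$\lambda\le\bar\lambda\le C,\qquad \ell\le C\bar\lambda^{d+1},\qquad \bar\lambda-\lambda\le C\ell\bar\lambda^{-d}.$$

Central differences are exact for quadratics. Hence $\hat g_j=\nabla f(c_j)+o(\ell)$ and $\hat H_j=\nabla^2f(c_j)+o(1)$ uniformly in $j$, and $\hat Z\to Z$.

Write $s=tZ^{-1/d}$. For large $n$, every scale considered has $t\in[1/3,3]$. Steps 1 and 2 concern $\mathcal T_s$ and are uniform over such $t$.

**Step 1: Plain strata.** For large $n$ these lie in $\{G<2\delta\}$. On $\Omega_j$ we have $\big||\hat g_j|-G\big|\le C_M\ell$. So $|\hat g_j|+\ell$ and $G+\ell$ are within a factor $1+C_M$ of each other. Rounding up adds at most $m/N\le2\ell$ to $\kappa$. Step 0 now gives
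$$\kappa\ge c_M\bar\lambda,\qquad|\kappa-t\lambda|\le C_M\ell\bar\lambda^{-d},\tag{5}$$
with constants independent of $\varepsilon$ and $\delta$.

**Step 2: Layered strata.** For large $n$ these lie in $\{G\ge\delta/2\}$. The affine function $\lambda_j=Z^{-1/d}v_j$ satisfies $\lambda_j=\lambda+o(\ell)$ and $\nabla\lambda_j=\nabla\lambda+o(1)$ on $\Omega_j$, uniformly in $j$.

After magnifying $\Omega_j$ to the unit cube, the target is $\rho=tN\lambda_j/m$, with gradient $\gamma=tN\nabla\lambda_j/m^2$. This gradient stays bounded and $\min\rho\to\infty$, so Lemma 2 applies. It gives $|\kappa-t\lambda_j|=O(\ell)$ and
$$\frac N{|\Omega_j|}\int_{\Omega_j}(\kappa-t\lambda_j)^2\le t\Big(\frac16D(\nabla\lambda_j)+23\varepsilon|\nabla\lambda_j|\Big)+C_\varepsilon\frac{m^2}N.\tag{6}$$
Thus (5) holds on the whole domain, with constants that may depend on all the parameters. It implies $\kappa\le C\bar\lambda$.

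**Step 3: The budget.** From (5) we get $|\kappa^d-t^d\lambda^d|\le C\ell/\bar\lambda$. Since $1/\lambda$ is integrable,
$$\#\mathcal T_s/n=t^d+O(\ell).$$
Also $n'/n=1-O(\ell^d)$. The initial interval therefore brackets $n'$ for large $n$. Bisection preserves the bracket without any need for monotonicity. It ends with $t_+-t_-=O(\ell^2)$ and $t_\pm=1+O(\ell)$. Together with (5), this proves (b).

Switching one stratum changes the number of cubes by at most
$$Cn\,m^{-d}\sup(\ell/\bar\lambda)=O\big(n\,\ell^{\,d+\frac d{d+1}}\big)=o(n/N),$$
because $d\ge2$. This proves (a).

**Step 4: The quadratic error.** We work in $L^2(\lambda^{d-2}dx)$, where $\|\lambda\|=1$. Apply (5) on the plain strata and (6) on the layered ones. We have $m^2/N\to M^{-2}$ and $\int\lambda^{d-2}\le1$, and the difference $t_+-t_-=O(\ell^2)$ is negligible. Hence the final tiling satisfies
$$\limsup_nN\|\kappa-t_-\lambda\|^2\le\tfrac16\Gamma(f)+E .$$

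It remains to replace $t_-$ by 1. By (b),
$$|\kappa^d-\lambda^d-d\lambda^{d-1}(\kappa-\lambda)|\le C\bar\lambda^{d-2}(\kappa-\lambda)^2\le C\ell^2\lambda^{-d-2}.$$
By (a), $\int(\kappa^d-\lambda^d)=O(\ell^2)$. Therefore $\langle\kappa-\lambda,\lambda\rangle=O(\ell^2)$, and
$$\|\kappa-t_-\lambda\|^2=\|\kappa-\lambda\|^2+2(1-t_-)\langle\kappa-\lambda,\lambda\rangle+(1-t_-)^2\ge\|\kappa-\lambda\|^2-O(\ell^3).$$
This proves (c). ∎

## E Proof of Theorem 2

**Step 1: Expansion of the variance.** Lemma 3(b) gives $a\le C\ell^2/\bar\lambda$. Thus $aG=O(\ell^2)$ and $a=o(\ell)$, uniformly on the domain. The integrand on the right of (2) is then $o(1/N)$. Also $\int\kappa^{-d-2}\le C\int\lambda^{-d-2}<\infty$. Multiplying (2) by $a^{d+2}/12$ and summing over the tiles,
$$
\begin{aligned}
\frac{N^{d+2}}\Sigma R_n(\mathcal T)&=\int\kappa^{-d-2}\lambda^{2d+2}-1+o(1/N)\\
&=\int\lambda^d\psi(\kappa/\lambda)+\frac{d+2}d\Big(1-\frac{\#\mathcal T}n\Big)+o(1/N).
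\end{aligned}
$$
By Lemma 3(a),
$$N\Big(1-\frac{\#\mathcal T}n\Big)=\frac{N(2m+1)^d}n+o(1)\le\frac4{M^2}+o(1).$$

**Step 2: The main term.** We first check that $N\lambda^d\psi(\kappa/\lambda)\le C\lambda^{-d-2}$.

- Where $G\ge\ell$, the ratio $\kappa/\lambda$ stays in a compact subset of $(0,\infty)$. There $\lambda^d\psi(\kappa/\lambda)\le C\lambda^{d-2}(\kappa-\lambda)^2\le C\ell^2\lambda^{-d-2}$.
- Where $G<\ell$, we have $\bar\lambda^{d+1}\le C\ell$. There $\lambda^d\psi(\kappa/\lambda)\le C\bar\lambda^d\le C\ell^2\lambda^{-d-2}$.

The function $N\lambda^{d-2}(\kappa-\lambda)^2$ has the same integrable bound. At each point with $G>0$ we have $\kappa/\lambda-1=O(\ell)$, and $\psi''(1)=2(d+1)(d+2)$. By Taylor's formula and dominated convergence,
$$N\int\lambda^d\psi(\kappa/\lambda)=(d+1)(d+2)\,N\int\lambda^{d-2}(\kappa-\lambda)^2+o(1).$$
The theorem follows from Lemma 3(c) and $\frac{d+2}d\le2$. ∎

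## F Proof of Theorem 3

**Step 0: The algorithm.** Let $p=\lceil N^{2/5}\rceil$, and evaluate $f$ on the grid of mesh $1/(4p)$. Let $q$ be the continuous interpolant that has degree at most 4 in each variable on each of the $p^d$ cubes of side $1/p$. Interpolation reproduces Taylor polynomials of degree 4, so $f-q$ is $Cp^{-4}$-Lipschitz.

Let $\|h\|_{\mathcal T}^2$ denote $L(\mathcal T)$ computed for the integrand $h$. Then $\|\cdot\|_{\mathcal T}$ is a seminorm. The algorithm samples on a tiling $\hat{\mathcal T}$ that minimizes $\|q\|_{\mathcal T}$, up to a factor $1+N^{-2}$, among tilings with at most $\tilde n$ cubes.

**Step 1: A lower bound on the variance in a cube.** Every cube $Q$ of side $a$ satisfies
$$\int_Q(f-\mu_Q)^2\ge c\,a^2\int_Q(G+a)^2.\tag{7}$$
Indeed, the quadratic Taylor polynomial at the centre has standard deviation at least $c(a|\nabla f|+a^2|\nabla^2f|)$ on $Q$, with derivatives taken at the centre. The remainder is $O(a^3)$. Non-degeneracy implies that $|\nabla f|+|\nabla^2f|$ is bounded below on the domain. This proves (7) for small $a$. For the remaining cubes it follows by compactness, since $f$ is constant on no cube.

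**Step 2: A uniform comparison.** Non-degeneracy also gives $|\{G\le\ell\}|\le C\ell^d$. Split the domain according to whether $G+a\ge\ell$. By (7), every tiling satisfies
$$\int a^{d+2}\le C\ell^{-2}\|f\|_{\mathcal T}^2+C\ell^{2d+2}=CN\big(\|f\|^2_{\mathcal T}+N^{-d-2}\big).$$
Consequently, for every tiling,
$$\|f-q\|_{\mathcal T}\le Cp^{-4}\Big(\int a^{d+2}\Big)^{1/2}\le CN^{-11/10}\big(\|f\|_{\mathcal T}+N^{-(d+2)/2}\big).\tag{8}$$

**Step 3: Conclusion.** Let $L^*$ be the infimum of $L$ over tilings with at most $\tilde n$ cubes. A uniform grid shows that $L^*=O(N^{-d-2})$. Apply (8) to $\hat{\mathcal T}$ and to a minimizing sequence for $L^*$. The triangle inequality gives
$$L(\hat{\mathcal T})=L^*+O(N^{-d-2-11/10}).$$

Moreover $1-\tilde n/n=O(N^{-3d/5})=O(N^{-6/5})$. The benchmarks $\Sigma n^{-1-2/d}$ and $\Sigma\tilde n^{-1-2/d}$ therefore differ by $O(N^{-d-2-6/5})$. This proves the first claim.

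As $n$ increases by one, $\tilde n$ increases by at most one, and $\tilde n/n\to1$. So $\tilde n$ takes every large integer value, and the second claim follows. ∎
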